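# Locating a minisum oval of degree k

Claude

*Autonomous unpublished manuscript*

**Abstract**

A circle that minimizes the sum of weighted distances to n ≥ 2 given points passes through two of them. We extend this theorem to ovals of degree k, the closed convex curves whose support function is a trigonometric polynomial of degree at most k. Circles are the case k = 1. Every optimal oval with positive radius of curvature passes through at least min{n, k+1} of the points, and k+1 is best possible for every k. If the radius of curvature has z zeros, counted with multiplicity, the bound is min{n, k+1−z}. For nearly spherical optimal surfaces in higher dimensions we prove a bound that grows linearly in k.

## 1 Introduction

Brimberg, Juel and Schöbel [2] studied the location of a circle minimizing the sum of weighted distances to existing facilities, with applications to ring roads and out-of-round parts. Their main theorem states that all optimal circles intersect at least two facilities. This improved a one-point result of Drezner, Steiner and Wesolowsky [3]. Nievergelt [8] obtained the two-point property for spheres in any dimension. Other norms are treated in [5, 6], approximation algorithms in [4], and the role of zero distances in the numerical fitting of general curves in [12].

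For circles, two cannot be replaced by three. Here we show that two is the first term of an exact sequence of bounds. We allow the support function of the curve to contain harmonics up to order k. Such curves have 2k+1 parameters, can describe lobed profiles, and approximate every closed convex curve as k grows. We call an oval *regular* if its radius of curvature is positive everywhere. For n > k facilities we prove that

> every locally optimal regular oval of degree k intersects at least k+1 facilities,

and that this is sharp for every k, even for global optima and equal weights. All circles are regular, so k = 1 gives the theorem of [2]. We know of no earlier incidence bound for these curves when k ≥ 2.

The idea of averaging second derivatives over several perturbations comes from [2], where the center is moved in two orthogonal directions. For k ≥ 2 translations no longer suffice. We construct the perturbations from a Fejér–Riesz factorization of the radius of curvature. Trigonometric support functions and sum-of-squares descriptions of their convexity are familiar in shape optimization; see [1].

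Section 2 fixes the notation, and Section 3 proves the main theorem. Section 4 covers all ovals, losing at most one incidence for each zero of the radius of curvature, counted with multiplicity. Section 5 gives a condition under which optimal ovals exist and are regular, proves sharpness, and shows that regularity cannot simply be dropped. Section 6 treats nearly spherical surfaces in higher dimensions; its case k = 1 is the two-point property for spheres.

## 2 Notation

Let $A_1,\dots,A_n\in\mathbb R^d$, $d\ge2$, be distinct existing facilities with weights $w_j>0$, and let $J=\{1,\dots,n\}$. For $k\ge1$, let $P_k$ be the space of real polynomials of degree at most $k$, restricted to the unit sphere $S$, with a fixed norm $\|\cdot\|$. The symbols $\nabla$ and $\nabla^2$ denote the gradient and Hessian on $S$. For $h\in P_k$ put
$$x(u)=h(u)u+\nabla h(u),\qquad W(u)=\nabla^2h(u)+h(u)I .$$
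Here $W(u)$ is a symmetric operator on $u^\perp$, and it is the differential of $x$.

We use some standard facts [9]. The function $h$ is the support function of a compact convex set $K$ if and only if $W$ is positive semidefinite everywhere. Then $x(u)$ is the only point of $K$ with outer normal $u$, and the eigenvalues of $W(u)$ are the principal radii of curvature. If $K$ is not a point, we call its boundary an *oval of degree $k$* and identify it with $h$. The oval is *regular* if $W$ is positive definite everywhere.

On the plane we write $u=u(\theta)=(\cos\theta,\sin\theta)$. Then $P_k$ consists of the trigonometric polynomials of degree at most $k$, and $W$ is the scalar $\rho=h+h''\not\equiv0$. A nonzero element of $P_k$ has at most $2k$ zeros, counted with multiplicity. Hence any $2k+1$ or fewer Hermite interpolation conditions can be met in $P_k$.

The signed distance from a point $A$ to the oval is
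$$s_A(h)=\max_{u\in S}\,\bigl(A\cdot u-h(u)\bigr).$$
It is positive outside and negative inside, and $|s_A(h)|$ is the Euclidean distance. We call a maximizer $u$ a *normal of $A$*. With $s=s_A(h)$ it satisfies
$$A=x(u)+su,\qquad W(u)+sI\succeq0. \tag{1}$$

For regular ovals, and for all ovals on the plane, $x$ is injective. Indeed, if $x(u)=x(u')$ with $u\ne u'$, then $x$ is constant on an arc from $u$ to $u'$, so $W$ is singular along that arc. For these ovals, therefore, a point on or outside the oval has only one normal.

The problem we study is
$$\text{(P}_k)\qquad \min\ f(h)=\sum_{j\in J}w_j\,|s_{A_j}(h)|\quad\text{over all ovals $h$ of degree $k$.}$$
The formula defines $f$ on all of $P_k$. An oval is *locally optimal* if it minimizes $f$ among the ovals in a neighborhood of it in $P_k$. As for circles, the infimum need not be attained.

For a given oval we write $s_j=s_{A_j}(h)$ and fix a normal $u_j$ of each $A_j$, with $u_j=u(\theta_j)$ on the plane. The sets $J_+,J_0,J_-$ contain the indices with $s_j>0$, $s_j=0$ and $s_j<0$. The oval *intersects* $A_j$ if $j\in J_0$. These facilities have distinct normals.

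## 3 Finding a regular oval on the plane

The first two lemmas hold in every dimension. We begin with the effect of a perturbation on one distance.

**Lemma 1** *Let $u$ be a normal of $A$, $s=s_A(h)$ and $W=W(u)$. For small $\eta\in P_k$ and small $v\in u^\perp$,*
$$s_A(h+\eta)\ge s-\eta(u)+\nabla\eta(u)\cdot v-\tfrac12v^T(W+sI)v+O\bigl((\|\eta\|+|v|)^3\bigr). \tag{2}$$
*If $u$ is the only normal of $A$ and $W+sI\succ0$, then the signed distance is smooth near $(A,h)$, and*
$$s_A(h+\eta)=s-\eta(u)+\tfrac12\nabla\eta(u)^T(W+sI)^{-1}\nabla\eta(u)+O(\|\eta\|^3), \tag{3}$$
*with an error term that is locally uniform in $A$.*

Proof:
At $u$, the function $u'\mapsto A\cdot u'-h(u')$ has value $s$, gradient $0$ and Hessian $-(W+sI)$. Subtracting $\eta$ and evaluating at $\exp_u(-v)$ gives (2). A unique nondegenerate maximizer on $S$ remains unique under small perturbations, and it moves smoothly by the implicit function theorem. It corresponds to $v=(W+sI)^{-1}\nabla\eta(u)+O(\|\eta\|^2)$, which gives (3). ◇

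For $\varphi\in P_k$ put $\gamma_\varphi=\nabla\varphi^TW^{-1}\nabla\varphi$ wherever $W\succ0$. On the plane, $\gamma_\varphi=\varphi'^2/\rho$. The next result is our test for non-optimality.

**Lemma 2** *Let $h$ be a regular oval. Suppose that $\varphi_a,R_a\in P_k$, $a=1,\dots,q$, satisfy:*

*(a) $\varphi_a(u_j)=0$ and $R_a(u_j)=\gamma_{\varphi_a}(u_j)$ for all $a$ and all $j\in J_0$;*

*(b) $\sum_aR_a(u_j)=\sum_a\gamma_{\varphi_a}(u_j)$ for all $j\notin J_0$;*

*(c) $\nabla\varphi_a(u_j)\neq0$ for some $a$ and some $j\notin J_0$.*

*Then $h$ is not locally optimal.*

Proof:
For small $|t|$, the functions $h_{a,t}=h+t\varphi_a+\frac12t^2R_a$ are regular ovals. Let $\Delta_j$ be the change in $|s_{A_j}|$ from $h$ to $h_{a,t}$. All functions below are evaluated at $u_j$.

For $j\in J_0$, (3) and (a) give $\Delta_j=O(|t|^3)$. For $j\in J_+$, (3) gives
$$\Delta_j=-t\varphi_a+\tfrac12t^2\bigl(\gamma_{\varphi_a}-R_a-c_{aj}\bigr)+O(|t|^3),\qquad c_{aj}=\nabla\varphi_a^T\bigl(W^{-1}-(W+s_jI)^{-1}\bigr)\nabla\varphi_a .$$
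For $j\in J_-$, (2) with $v=tW^{-1}\nabla\varphi_a$ gives
$$\Delta_j\le t\varphi_a+\tfrac12t^2\bigl(R_a-\gamma_{\varphi_a}-c_{aj}\bigr)+O(|t|^3),\qquad c_{aj}=|s_j|\,|W^{-1}\nabla\varphi_a|^2 .$$
In both cases $c_{aj}\ge0$, with strict inequality if $\nabla\varphi_a(u_j)\ne0$.

Now sum over $j$ with weights $w_j$, over $a$, and over both signs of $t$. The linear terms cancel, and (b) yields
$$\sum_{a}\bigl(f(h_{a,t})+f(h_{a,-t})-2f(h)\bigr)\le-t^2\sum_{j\notin J_0}\sum_aw_jc_{aj}+O(|t|^3). \tag{4}$$
By (c), the right side is negative for small $t\ne0$. So one of the perturbed ovals is better than $h$. ◇

The difficulty lies in (b). There may be arbitrarily many facilities, so we need a sum of quotients $\varphi_a'^2/\rho$ that is itself in $P_k$. The Fejér–Riesz theorem [11, Section 1.2] states that a nonnegative trigonometric polynomial of degree at most $k$ equals $|p(e^{i\theta})|^2$ for a complex polynomial $p$ of degree at most $k$. Fix such a factorization of $\rho$.

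**Lemma 3** *Let $h$ be an oval on the plane. Let $E$ be the space of all $\varphi=\varphi_1+i\varphi_2$, with $\varphi_1,\varphi_2\in P_k$, such that*
$$\varphi'(\theta)=e^{-ik\theta}\,p(e^{i\theta})\,g(e^{i\theta})$$
*for a complex polynomial $g$ of degree at most $k$. Then $\dim_{\mathbb C}E\ge k+1$. For $\varphi\in E$, the function $R=|g(e^{i\theta})|^2$ lies in $P_k$ and equals $\gamma_{\varphi_1}+\gamma_{\varphi_2}$ wherever $\rho>0$.*

Proof:
The functions $e^{-ik\theta}pg$ have frequencies between $-k$ and $k$, and they form a space of dimension $k+1$. Those with mean zero form a subspace of dimension at least $k$. Their antiderivatives, including the constant of integration, form $E$. Finally, $\varphi_1'^2+\varphi_2'^2=|p|^2|g|^2=\rho R$. ◇

**Theorem 1** *On the plane, all locally optimal regular ovals for (P$_k$) intersect at least $\min\{n,k+1\}$ existing facilities.*

Proof:
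Let $h$ be a regular oval with $J_0\ne J$ and $|J_0|\le k$. We show that Lemma 2 applies. Let $\Theta=\{\theta_j:j\in J\}$. There are two cases.

(i) $|\Theta|\le2k$. Fix $j\notin J_0$. By interpolation there is a $\varphi_1\in P_k$ that vanishes on $\Theta$ and has $\varphi_1'(\theta_j)=1$. There is also an $R_1\in P_k$ that equals $\gamma_{\varphi_1}$ on $\Theta$. Conditions (a)–(c) hold with $q=1$.

(ii) $|\Theta|>2k$. By Lemma 3 there is a nonzero $\varphi\in E$ with $\varphi(\theta_j)=0$ for all $j\in J_0$. If $J_0$ is empty, we require $\varphi(0)=0$ instead. Since $\varphi$ is not constant, $g\not\equiv0$.

Choose $R_1\in P_k$ equal to $\gamma_{\varphi_1}$ at the $\theta_j$ with $j\in J_0$, and put $R_2=R-R_1$. Then (a) and (b) hold with $q=2$. At least $k+1$ elements of $\Theta$ are normals of facilities not on the oval, while $g$ has at most $k$ zeros. Hence (c) holds. ◇

For $k=1$ and a circle of radius $r$, the construction in (ii) gives $\varphi=e^{i\theta}-e^{i\theta_j}$ and $R=1/r$, up to a constant factor and conjugation. This is the perturbation used in [2].

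## 4 Finding an oval with singular points

For $k\ge2$ the radius of curvature may vanish, and a perturbation may then destroy convexity. Let $Z$ be the zero set of $\rho$, and put $\sigma=|Z|$. Let $z$ be the number of zeros counted with multiplicity. Every multiplicity is even, so $z\ge2\sigma$. We first adapt Lemma 2.

**Lemma 4** *Let $h$ be an oval on the plane. Suppose that (a)–(c) hold when $j$ ranges only over the indices with $\theta_j\notin Z$. Suppose also:*

*(d) at each zero $\theta^*$ of $\rho$, of multiplicity $2m$, every $\varphi_a$ vanishes to order at least $m+2$, and*
$$R_a(\theta^*)=0,\qquad R_a''(\theta^*)=\tfrac12\lim_{\theta\to\theta^*}\frac{(\varphi_a+\varphi_a'')^2}{\rho}.$$

*Then $h$ is not locally optimal.*

Proof:
Define $h_{a,t}$ as before. The estimates in Lemma 2 remain valid for facilities with $\theta_j\notin Z$. Suppose that $\theta_j=\theta^*\in Z$. Then $s_j\ge0$ by (1). If $s_j>0$, then (3) and (d) give $\Delta_j=O(|t|^3)$.

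If $s_j=0$, put $y=\theta-\theta^*\in[-\pi,\pi]$. The function $G=h-A_j\cdot u$ satisfies $G+G''=\rho$, has $G=G'=0$ at $y=0$, and is positive elsewhere. Hence $G\ge c|y|^{2m+2}$ for some $c>0$, and
$$0\le s_{A_j}(h_{a,t})\le\max_y\bigl(-c|y|^{2m+2}+C|t||y|^{m+2}+Ct^2|y|\bigr).$$
The first two terms sum to at most $C't^2y^2$. Outside any fixed neighborhood of $y=0$, the whole expression is negative for small $t$. Thus $\Delta_j=o(t^2)$. It follows that (4) holds with error term $o(t^2)$.

It remains to restore convexity. For $\varepsilon>0$, the radius of curvature of $h_{a,t}+\frac12\varepsilon t^2$ is
$$\rho+t(\varphi_a+\varphi_a'')+\tfrac12t^2(R_a+R_a''+\varepsilon)\ \ge\ \tfrac12t^2\Bigl(R_a+R_a''+\varepsilon-\frac{(\varphi_a+\varphi_a'')^2}{2\rho}\Bigr).$$
By (d), the last bracket extends continuously to $Z$ and equals $\varepsilon$ there. It is therefore positive on a neighborhood of $Z$ that does not depend on $t$. Outside this neighborhood, $\rho$ is bounded away from zero. So we have ovals for small $t$.

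Adding $\frac12\varepsilon t^2$ changes $f$ by at most $\frac12\varepsilon t^2\sum_jw_j$. For small fixed $\varepsilon$, the sum in (4) thus remains negative for all small $t\ne0$. ◇

**Theorem 2** *On the plane, a locally optimal oval for (P$_k$) whose radius of curvature has $z$ zeros, counted with multiplicity, intersects at least $\min\{n,k+1-z\}$ existing facilities.*

Proof:
By Theorem 1 we may assume $z>0$. Suppose that $h$ is locally optimal, $J_0\neq J$ and $|J_0|+z\le k$. Let $\Theta=\{\theta_j:j\in J\}\setminus Z$. There are three cases.

(i) $\theta_j\in Z$ for all $j\notin J_0$. Let $\psi$ be the product of $1-\cos(\theta-\tau)$ over $\tau\in Z\cup\Theta$. There are at most $k$ factors, so $\psi\in P_k$. Since $\psi+\psi''>0$ on $Z$, the oval $h+\varepsilon\psi$ is regular for small $\varepsilon>0$. Since $\psi\ge0$ and $\psi(\theta_j)=0$ for all $j$, it has the same signed distances as $h$. For small $\varepsilon$ it is therefore also locally optimal, contrary to Theorem 1.

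In the remaining cases some $j\notin J_0$ has $\theta_j\in\Theta$.

(ii) $|\Theta|+z/2+2\sigma\le2k$. Choose $\varphi_1\in P_k$ vanishing on $\Theta$, vanishing on $Z$ to the orders required in (d), and with $\varphi_1'(\theta_j)=1$. These are at most $2k+1$ conditions. Choose $R_1$ equal to $\gamma_{\varphi_1}$ on $\Theta$, with $R_1=R_1'=0$ and $R_1''$ as in (d) on $Z$. These are $|\Theta|+3\sigma\le2k$ conditions. Lemma 4 gives a contradiction.

(iii) $|\Theta|+z/2+2\sigma>2k$. On $\varphi\in E$ we impose $\varphi(\theta_j)=0$ for $j\in J_0$. At each zero $\theta^*$ of $\rho$, of multiplicity $2m$, we also require that $\varphi(\theta^*)=0$ and that $g$ vanish to order at least $2m-1$ at $e^{i\theta^*}$. These are at most $|J_0|+z\le k$ linear conditions. So there is a nonzero solution, and again $g\not\equiv0$.

Since $p$ vanishes to order $m$ at $e^{i\theta^*}$, the function $\varphi$ vanishes to order at least $3m\ge m+2$ at $\theta^*$. With $b=|g'(e^{i\theta^*})|^2$, Taylor expansion gives
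$$R(\theta^*)=0,\qquad R''(\theta^*)=2b,\qquad \lim_{\theta\to\theta^*}\frac{|\varphi+\varphi''|^2}{\rho}=(m+1)^2b .$$
Either $m=1$ or $b=0$. In both cases $R''(\theta^*)$ is half of this limit.

Choose $R_1$ by interpolation to satisfy (a) and (d), with $R_1'=0$ on $Z$. This takes at most $|J_0|+3\sigma\le3k/2$ conditions. With $R_2=R-R_1$, conditions (a), (b) and (d) hold.

Finally, $g(e^{i\theta})$ has at most $k-z+\sigma$ zeros outside $Z$, whereas
$$|\Theta|-|J_0|>k+z/2-2\sigma\ge k-z+\sigma .$$
So (c) holds, and Lemma 4 again gives a contradiction. ◇

## 5 Existence and sharpness

This section concerns the plane. We first show that $2k+1$ points determine an oval in a stable way.

**Lemma 5** *Let $B_l=x(\tau_l)$, $l=1,\dots,N$, be $N\ge2k+1$ distinct points of an oval $h_0$ of degree $k$. If ovals $h_\nu$ of degree $k$ satisfy $s_{B_l}(h_\nu)\to0$ for all $l$, then $h_\nu\to h_0$.*

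Proof:
The $B_l$ are the vertices of a convex polygon, with support function $G=\max_lB_l\cdot u$. The closed arcs $I_l=\{\theta:B_l\cdot u(\theta)=G(\theta)\}$ have disjoint interiors, and no direction lies in three of them. Also, $\tau_l$ is interior to $I_l$.

We have $h_\nu\ge G-o(1)$ uniformly. Choose a normal $\omega_{\nu l}$ of $B_l$ with respect to $h_\nu$, so that $h_\nu(\omega_{\nu l})=B_l\cdot u(\omega_{\nu l})+o(1)$. Along subsequences we may assume $\omega_{\nu l}\to\omega_l$, and then $\omega_l\in I_l$.

If $\|h_\nu\|\to\infty$ along a subsequence, a limit of $h_\nu/\|h_\nu\|$ is nonnegative and vanishes at every $\omega_l$. It has at least $k+1$ distinct double zeros, which is impossible. So the sequence is bounded.

A limit point $h$ satisfies $h(\tau_l)\ge h_0(\tau_l)$ and $h(\omega_l)=B_l\cdot u(\omega_l)\le h_0(\omega_l)$. The last inequality is strict unless $\omega_l=\tau_l$. Hence $h-h_0$ has a zero in the interior of every $I_l$, and so $h=h_0$. ◇

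This gives a situation, typical of roundness measurement, in which regularity is automatic.

**Corollary 1** *Fix $n\ge2k+1$ distinct points on a regular oval $h_0$ of degree $k$, and fix the weights. If the facilities are sufficiently close to these points, then (P$_k$) has an optimal solution, and all optimal ovals are regular and intersect at least $k+1$ facilities.*

Proof:
Take a compact neighborhood of $h_0$ consisting of regular ovals. The value $f(h_0)$ is small, so by Lemma 5 this neighborhood contains all ovals with $f\le f(h_0)$. Now use the continuity of $f$ and Theorem 1. ◇

The next lemma constructs instances with a prescribed optimal oval.

**Lemma 6** *Let $h_0$ be an oval of degree $k$, with associated $x$, $\rho$ and $Z$. Let $\tau_1,\dots,\tau_N\notin Z$ be distinct, with $N\ge2k+1$, and let $L\subseteq\{1,\dots,N\}$. Suppose that numbers $\mu_l\ne0$ and $\lambda>0$ satisfy*
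$$-\sum_l\mu_l\varphi(\tau_l)=\lambda\sum_{\theta\in Z}(\varphi+\varphi'')(\theta)\qquad\text{for all }\varphi\in P_k. \tag{5}$$
*Suppose also that $Q(\varphi)=\sum_l\mu_l\varphi'(\tau_l)^2/\rho(\tau_l)$ is positive definite on the subspace*
$$V=\{\varphi\in P_k:\ \varphi(\tau_l)=0\text{ for }l\in L,\quad \varphi+\varphi''=0\text{ on }Z\}.$$
*For every $l$, place a facility of weight $|\mu_l|$ at $x(\tau_l)+\varepsilon\operatorname{sign}(\mu_l)u(\tau_l)$. For $l\in L$, also place one of weight $1$ at $B_l=x(\tau_l)$. Then $h_0$ is the unique optimal oval for all sufficiently small $\varepsilon>0$.*

Proof:
Let $h_0+\varphi$ be an oval with $f(h_0+\varphi)\le f(h_0)=\varepsilon\sum_l|\mu_l|$. By Lemma 5, $\|\varphi\|\to0$ as $\varepsilon\to0$, uniformly over all such $\varphi$. For the displaced facilities we use $|\mu_l||s|\ge\mu_ls$, together with (3) and (5). As $\varepsilon\to0$, this gives
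$$f(h_0+\varphi)-f(h_0)\ge\lambda\sum_{\theta\in Z}(\varphi+\varphi'')(\theta)+\sum_{l\in L}|s_{B_l}(h_0+\varphi)|+\tfrac12Q(\varphi)+o(\|\varphi\|^2).$$

Put $T(\varphi)=\sum_{\theta\in Z}(\varphi+\varphi'')(\theta)^2+\sum_{l\in L}\varphi(\tau_l)^2$. This nonnegative form vanishes exactly on $V$. By compactness of the unit sphere of $P_k$, the form $\frac12Q+MT$ is positive definite for some $M$.

Convexity gives $\varphi+\varphi''\ge0$ on $Z$, and (3) gives $s_{B_l}(h_0+\varphi)=-\varphi(\tau_l)+O(\|\varphi\|^2)$. A small nonnegative number is at least any fixed multiple of its square. Hence the first two sums above are at least $MT(\varphi)+o(\|\varphi\|^2)$. For small $\varepsilon$ this forces $\varphi=0$. ◇

**Theorem 3** *For every $k\ge1$ there are $3k+3$ facilities on the plane, with equal weights, for which the unique optimal oval of degree $k$ is regular and intersects exactly $k+1$ facilities.*

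Proof:
Put $m=k+1$. In Lemma 6 take $h_0=1$, $\tau_l=l\pi/m$ and $\mu_l=(-1)^l$ for $l=1,\dots,2m$. Let $L$ consist of the even indices. The set $Z$ is empty.

The sum $\sum_l(-1)^le^{i\nu\tau_l}$ equals $2m$ if $\nu\equiv m\pmod{2m}$, and $0$ otherwise. This proves (5).

Write $\varphi=\sum_{|\nu|\le k}c_\nu e^{i\nu\theta}$. If $\varphi\in V$, then $c_0=0$ and $c_\nu+c_{\nu-m}=0$ for $1\le\nu\le k$. Hence $c_{m-\nu}=-\overline{c_\nu}$. Only the frequencies $\pm m$ of $\varphi'^2$ contribute to $Q$, so
$$Q(\varphi)=-4m\operatorname{Re}\sum_{\nu=1}^k\nu(m-\nu)c_\nu c_{m-\nu}=4m\sum_{\nu=1}^k\nu(m-\nu)|c_\nu|^2 .$$
This is positive for $\varphi\ne0$. The unit circle is therefore the unique optimum, and it intersects only the $m$ facilities $B_l$, $l\in L$. ◇

For $k=1$, such an example is attributed in [2] to Peeters; see [10].

The following example shows that Theorem 1 is false without regularity. Let $k=3$ and $h_0=1+\frac18\cos3\theta$. Then $\rho=1-\cos3\theta$ and $Z=\{0,\pm2\pi/3\}$. Take the 15 directions with $\cos3\tau=-1$, $0$ and $\frac12$, and give them $\mu=-28$, $-9$ and $20$, respectively. Let $L=\emptyset$ and $\lambda=6$.

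By symmetry, (5) needs to be checked only for $\varphi=1$ and $\varphi=\cos3\theta$, where both sides equal $18$ and $-144$, respectively. The space $V$ consists of the functions $\varphi=\alpha h_0+\beta\sin3\theta+X\cdot u$ with $X\in\mathbb R^2$. The mixed terms in $Q$ vanish by symmetry, and
$$Q(\varphi)=\tfrac{567}{32}\alpha^2+162\beta^2+72|X|^2 .$$
By Lemma 6, the unique optimal oval of this instance intersects none of the 15 facilities.

## 6 Finding an oval in higher dimensions

The factorization in Lemma 3 is special to the plane. Near a sphere we can replace it by perturbing a sum of squares of differentials, an idea familiar from isometric embedding [7].

**Theorem 4** *For all $d\ge2$ and $k\ge1$ there is a $\delta>0$ with the following property. Let $h$ be a locally optimal regular oval for (P$_k$) in $\mathbb R^d$. Suppose that its largest principal radius of curvature, over the whole surface, is at most $1+\delta$ times its smallest. Then it intersects at least*
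$$\min\bigl\{n,\ \max\{2,\lfloor k/2\rfloor-2\}\bigr\}$$
*existing facilities.*

Proof:
Suppose that $J_0\ne J$, and that $\beta=|J_0|$ satisfies either $\beta\le1$ or $2\beta+6\le k$. Let $b_1,\dots,b_\beta$ be the normals of the facilities on the oval. It suffices to find $\varphi_1,\dots,\varphi_q\in P_k$ that vanish at all $b_l$ and satisfy
$$\Gamma:=\sum_a\gamma_{\varphi_a}\in P_k,\qquad\Gamma>0\text{ on }S. \tag{6}$$
Indeed, products of affine functions interpolate arbitrary values at up to $k+1$ points. So we can choose $R_2,\dots,R_q$ to satisfy (a) and put $R_1=\Gamma-\sum_{a\ge2}R_a$. Lemma 2 then gives a contradiction.

All constants below depend only on $d$ and $k$. After scaling, $W=I+O(\delta)$. The kernel of the linear map $h\mapsto W$ consists of the linear functions. After a translation, therefore, $h$ is the restriction of a polynomial $H=1+O(\delta)$ of degree at most $k$. With $D$ denoting differentiation in $\mathbb R^d$, the quadratic form $W-I$ is the restriction to $u^\perp$ of
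$$U=D^2H+(H-u\cdot DH-1)I=O(\delta).$$

In this proof $u_i$ denotes the $i$th coordinate of $u$. For $v\in u^\perp$ write $\partial F=\nabla F(u)\cdot v$, so that $\partial u_i=v_i$. For $m\ge1$, a suitably scaled $L^2$-orthonormal basis $(Y_\kappa)$ of $P_m$ satisfies, by orthogonal invariance,
$$\sum_\kappa Y_\kappa^2=1,\qquad\sum_\kappa(\partial Y_\kappa)^2=c|v|^2\quad\text{with }c>0. \tag{7}$$

(i) $\beta\le1$. Use (7) with $m=k$. If $k=1$, then $W=I$. If $k\ge2$, each monomial of degree at most $k$ is a product $FG$ of monomials of degree at most $k-1$. We have
$$FG|v|^2=\sum_i\partial(Fu_i)\,\partial(Gu_i)-\partial F\,\partial G,\qquad v^TD^2Hv=\sum_i\partial(D_iH)\,\partial u_i .$$
Hence, for every $k$,
$$v^TWv=\sum_{\kappa,\kappa'}M_{\kappa\kappa'}\,\partial Y_\kappa\,\partial Y_{\kappa'}$$
with a constant symmetric matrix $M=c^{-1}I+O(\delta)$. For small $\delta$ it is positive definite. The components $\varphi_a$ of $M^{1/2}Y$ then satisfy $\sum_a\nabla\varphi_a\nabla\varphi_a^T=W$, so $\Gamma=d-1$. Subtracting constants makes them vanish at $b_1$ if $\beta=1$.

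(ii) $\beta\ge2$ and $2\beta+6\le k$. For $\alpha\in\{1,\dots,d\}^\beta$ put
$$\psi_\alpha(u)=\prod_{l=1}^\beta(u-b_l)_{\alpha_l},\qquad\Psi=\sum_\alpha\psi_\alpha^2,\qquad N_0=\sum_\alpha D\psi_\alpha D\psi_\alpha^T .$$
Use (7) with $m=k-\beta$. The functions $\psi_\alpha Y_\kappa$ lie in $P_k$ and vanish at all $b_l$. Moreover,
$$\sum_{\alpha,\kappa}\bigl(\partial(\psi_\alpha Y_\kappa)\bigr)^2=v^T(N_0+c\Psi I)v. \tag{8}$$
This is positive for $v\ne0$. Away from the $b_l$ we have $\Psi>0$. At $b_l$, the derivative of $(\psi_\alpha)_\alpha$ in direction $v$ is a tensor product of nonzero vectors.

Every polynomial can be written as $F=F(b)+\sum_i(u-b)_iF_i$, where $F_i(u)=\int_0^1D_iF(b+t(u-b))\,dt$ has lower degree. Applying this successively at $b_1,\dots,b_\beta,b_1,\dots,b_\beta$ gives
$$F=\operatorname{rem}F+\sum_{\alpha,\alpha'}\psi_\alpha\psi_{\alpha'}F_{\alpha\alpha'},\qquad\deg\operatorname{rem}F<2\beta,\quad\deg F_{\alpha\alpha'}\le\deg F-2\beta .$$
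These operations are linear in $F$. On polynomials of bounded degree they are bounded uniformly in the $b_l\in S$. We apply them to matrices entry by entry.

Let $\Pi=I-uu^T$. The matrix $U\Pi$ has degree at most $k+2$ and is $O(\delta)$. On polynomial matrices of degree less than $2\beta$, the map $N_1\mapsto N_1+\operatorname{rem}(U\Pi N_1)$ is therefore close to the identity. So it takes the value $N_0$ at some $N_1=O(1)$. With $N=N_1+c\Psi I$ we obtain
$$(I+U\Pi)N=N_0+c\Psi I+\sum_{\alpha,\alpha'}\psi_\alpha\psi_{\alpha'}T_{\alpha\alpha'}, \tag{9}$$
where the matrices $T_{\alpha\alpha'}$ are $O(\delta)$ and have degree at most $k+2\le2(k-\beta-2)$.

Split every monomial in $T_{\alpha\alpha'}$ as $F_0G_0$, with both degrees at most $k-\beta-2$. To $F=\psi_\alpha F_0$ and $G=\psi_{\alpha'}G_0$ apply the identity
$$2FG\,v_iv_j=\partial(Fu_i)\,\partial(Gu_j)+\partial(Fu_j)\,\partial(Gu_i)-\partial(Fu_iu_j)\,\partial G-\partial F\,\partial(Gu_iu_j).$$
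Every function differentiated here lies in the span of the $\psi_\alpha Y_\kappa$. By (8) and (9), $v^T(I+U\Pi)Nv$ is thus a quadratic form in the quantities $\partial(\psi_\alpha Y_\kappa)$, with a constant symmetric matrix $M=I+O(\delta)$. For small $\delta$, let the $\varphi_a$ be the components of $M^{1/2}(\psi_\alpha Y_\kappa)_{\alpha,\kappa}$. They vanish at all $b_l$, and $\Gamma>0$ by (8).

On $S$ we have $\Pi(I+U\Pi)=W\Pi$. Hence $\sum_a\nabla\varphi_a\nabla\varphi_a^T$ is the symmetric part of $W\Pi N$ on $u^\perp$. Multiplying by $W^{-1}$ and taking the trace gives
$$\Gamma=\operatorname{tr}(\Pi N)=\operatorname{tr}N-u^TNu .$$
This is a polynomial of degree at most $2\beta+2\le k$, which proves (6). ◇

For $k=1$ all ovals are spheres, so the condition on the radii holds automatically and we recover the two-point property in every dimension.

## 7 Conclusion

On the plane, a regular minisum oval of degree $k$ intersects at least $\min\{n,k+1\}$ facilities, and $k+1$ cannot be improved. For $n>k$, the search for regular optima may thus be restricted to ovals through $k+1$ facilities. By (3) and interpolation, each choice of these facilities imposes independent equations and leaves $k$ of the $2k+1$ parameters free. For $k=1$ this is the search along bisectors in [2].

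We have not determined the best bound for singular ovals. In dimensions above two, the exact bound is open, as is the question of whether near-sphericity is needed in Theorem 4.
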